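# One Extra Square Suffices for Sublinear Fidelity Estimation with Pauli Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Acharya, Dharmavarapu, Liu and Yu that $o(d^{0.9675})/\varepsilon^2$ copies, measured in random Pauli bases, determine the fidelity with any $d$-dimensional target to within $\pm\varepsilon$. The second moment of the estimator is a sum of squares indexed by the measurement bases. We add a fictitious fourth basis on each qubit, after which the sum can be evaluated exactly. This gives $O(d^{0.8074})/\varepsilon^2$ copies, and a different choice of fourth basis recovers the optimal bound on the Pauli shadow norm.

## 1 Introduction

A laboratory that prepares an entangled state on $N$ qubits needs to know how close it came to its target. Fidelity answers this with one number, and Pauli measurements are among the easiest ways to collect the data. Direct fidelity estimation [FL11, dSLCP11] uses $O(d)$ copies at constant precision, where $d=2^N$.

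Acharya, Dharmavarapu, Liu and Yu [ADLY26] showed that fewer copies suffice for every target. Their bound is $O(c_0^N\varepsilon^{-2}\log\frac1\delta)$, where

$$c_0=2^{\lambda}\sqrt3^{\,1-\lambda}\approx1.955,\qquad \lambda=\frac{1+\sqrt{33}}8 .$$

Their proof combines Hölder's inequality, a comparison with the binary symmetric channel, hypercontractivity, and King's multiplicativity theorem [Kin03a]. This raises a question:

> *How much is really needed to get below the linear rate?*

One identity for a $4\times4$ table is enough, together with the fact that $0\preceq H^2\preceq \operatorname{Tr}[H^2]\,I$ for Hermitian $H$. The argument, given in Section 5.2, uses no induction, no post-measurement states and no operators on several copies. The unknown state does not appear in it.

### 1.1 Problem Setup

We are given a description of a target state $\rho$ and $n$ copies of an unknown state $\sigma$, both on $N$ qubits and possibly mixed. Each copy is measured in a Pauli basis. The output must lie within $\varepsilon$ of $\operatorname{Tr}[\rho\sigma]$ with probability at least $1-\delta$. For pure $\rho$, this overlap is the fidelity. Throughout, $0<\varepsilon\le1$ and $0<\delta\le\frac12$.

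### 1.2 Results

We analyze the same protocol as [ADLY26].

**Theorem 1** (Sublinear Fidelity Estimation, informal). *For every target $\rho$,*
$$n=O\!\left(\frac{(7/4)^N}{\varepsilon^2}\log\frac1\delta\right)$$
*Pauli basis measurements, chosen independently of $\rho$, suffice to estimate $\operatorname{Tr}[\rho\sigma]$.*

The theorem follows from a bound on the Pauli shadow norm, whose square is the worst-case second moment of the single-copy estimate.

**Theorem 2** (Pauli Shadow Norm). *Every Hermitian operator $O$ on $N$ qubits satisfies*
$$\|O\|_{\mathrm{shadow}}^2\le(7/4)^N\,\|O\|_2^2 .$$

Since $\lambda>\frac12$, we have $c_0>\sqrt{2\sqrt3}>\frac74$. These statements therefore imply Theorems 1 and 2 of [ADLY26] in full. The same data also serve many observables.

**Corollary 1** (Shadow Tomography). *For Hermitian $O_1,\dots,O_M$ with $\|O_j\|_2\le L$, all the values $\operatorname{Tr}[O_j\sigma]$ can be estimated to within $\varepsilon$, with probability at least $1-\delta$, from $O\big(\lceil(7/4)^NL^2/\varepsilon^2\rceil\log\frac M\delta\big)$ copies.*

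Section 6, which is not needed for these results, lowers $7/4$ to the optimal constant $1+1/\sqrt2$. Both constants have appeared before, as we explain next. Our contribution is the proof.

## 2 Related work

**Fidelity estimation and Pauli shadows.** The estimator is the classical shadow of Huang, Kueng and Preskill [HKP20], who computed its second moment and bounded it by $2^N\|O\|_2^2$. After [ADLY26], Senge's report on automated research [Sen26, §10.30.25] announced the exact worst-case shadow norm, attained by product observables, and the resulting copy bound $O(d^{0.7716}\varepsilon^{-2}\log\frac1\delta)$. Priority for the constant in Section 6 belongs to that work.

**Distributed inner product estimation.** Huang, Wang and Xu [HWX26, Eqs. (18c), (19), (26)] bound a variance term for a different protocol. That term is built from the three-copy expression

$$\operatorname{Tr}\Big[\big(\tfrac32F_{12}+\tfrac12F_{13}+\tfrac12F_{23}-I\big)^{\otimes N}(\rho\otimes\rho\otimes\sigma)\Big],$$

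where $F_{jk}$ swaps qubits of copies $j$ and $k$. They obtain $O((7/4)^N)$ for density matrices. Expanding the swaps in Pauli matrices shows that this expression is the second moment studied here, so the rate in Theorem 1 is implicit in their paper. Their stated bound lacks the factor $\|\rho\|_2^2$ of Theorem 2.

**Techniques.** The idea of dominating the one-qubit second-moment matrix by a more symmetric one is taken from [ADLY26]. They apply it after taking absolute values of the Pauli coefficients, whereas we keep the signs and the operators. Enlarging a sum of squares until it can be evaluated is a classical device.

We have consulted the statements in [HWX26] and the summary in [Sen26], but not the appendix proof of the former or the repository proof of the latter. We therefore cannot offer a line-by-line comparison with those two proofs, or rule out overlap with them.

## 3 Technical Overview

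Write the observable as $O=\sum_Qo_QQ$, a sum over Pauli strings. For each estimator in this section, the second moment has the form

$$\sum_{Q,Q'}o_Qo_{Q'}\operatorname{Tr}[\sigma QQ']\prod_{i=1}^NK(Q_i,Q_i')$$

for some kernel $K$ on $\{I,X,Y,Z\}$.

### 3.1 Warm Up with Pauli Observable Measurements

The warm-up protocol of [ADLY26] measures a uniformly random string $Q$ and multiplies the outcome by $4^No_Q$. Its kernel is $4\delta_{PP'}$ and its second moment is $2^N\|O\|_2^2$. It costs a factor $2$ per qubit.

An ideal experiment would measure $O$ itself. Its kernel is the constant $1$ and its second moment is $\operatorname{Tr}[\sigma O^2]\le\|O\|_2^2$. It costs a factor $1$ per qubit.

### 3.2 Variance Analysis for Pauli Basis Measurements

We will see that adding a single square to the kernel of a Pauli basis measurement turns it into

$$\tfrac34\cdot4\delta_{PP'}+\tfrac14\cdot1 .$$

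Pauli basis measurements are thus at least as good as the warm-up with a random quarter of the qubits treated ideally. The cost per qubit is $\frac34\cdot2+\frac14\cdot1=\frac74$.

Passing from one qubit to $N$ would ordinarily call for an induction that conditions on earlier outcomes, or for a multiplicativity theorem [Kin03a, Kin03b]. Here it only requires multiplying out a product.

## 4 Preliminaries

### 4.1 Pauli notation

The strings $Q\in\{I,X,Y,Z\}^{\otimes N}$ are Hermitian and satisfy $Q^2=I$ and $\operatorname{Tr}[QQ']=d\,\delta_{QQ'}$. A Hermitian operator expands as $O=\sum_Qo_QQ$ with real coefficients, and

$$\|O\|_2^2=\operatorname{Tr}[O^2]=d\sum_Qo_Q^2 .$$

For Hermitian $H$, the eigenvalues of $H^2$ are nonnegative and sum to $\|H\|_2^2$. Hence

$$0\preceq H^2\preceq\|H\|_2^2\,I. \tag{1}$$

### 4.2 Quantum measurement

Measuring $\sigma$ in a basis $B\in\{X,Y,Z\}^N$ gives the outcome $x\in\{\pm1\}^N$ with probability $\operatorname{Tr}[\sigma M^B_x]$. Here $M_x^B=\bigotimes_i\frac{I+x_iB_i}2$ are mutually orthogonal projectors.

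For $S\subseteq[N]$, let $\chi_S(x)=\prod_{i\in S}x_i$, and let $B^S$ be the string equal to $B$ on $S$ and to $I$ elsewhere. Then $B^S=\sum_x\chi_S(x)M_x^B$.

The single-copy estimate and the shadow norm are

$$f_O(B,x)=\sum_{S\subseteq[N]}3^{|S|}\,o_{B^S}\,\chi_S(x),\qquad \|O\|_{\mathrm{shadow}}^2=\max_\sigma\,\mathbb E\big[f_O(B,x)^2\big],$$

where $B$ is uniform and $x$ is the outcome on $\sigma$.

## 5 The Sublinear Fidelity Protocol

The following is Protocol P1 of [ADLY26], whose coefficients $\hat\rho(Q)$ equal $\sqrt d\,o_Q$ for $O=\rho$.

> **P1: Fidelity Estimation with Pauli Shadows**
>
> **Input.** A description of $\rho$, and $m$ copies of $\sigma$.
>
> **Measurement.** Measure each copy in an independent, uniformly random Pauli basis.
>
> **Output.** Return the average of the $m$ values $f_\rho(B,x)$.

### 5.1 Variance analysis

Define numbers $w(b,P)$ and weights $p(b)$ by the table below. The first three rows describe the real bases. The row $*$ is used only in the analysis.

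$$
\begin{array}{c|rrrr|c}
b & w(b,I) & w(b,X) & w(b,Y) & w(b,Z) & p(b)\\ \hline
X & 1 & 3 & 0 & 0 & 1/3\\
Y & 1 & 0 & 3 & 0 & 1/3\\
Z & 1 & 0 & 0 & 3 & 1/3\\ \hline
* & 3 & -1 & -1 & -1 & 1/4
\end{array}
$$

For $B\in\{X,Y,Z,*\}^N$, put $p(B)=\prod_ip(B_i)$ and define the Hermitian operator

$$O_B=\sum_Q\Big(\prod_{i=1}^Nw(B_i,Q_i)\Big)o_QQ .$$

If $B$ contains no $*$, then

$$O_B=\sum_S3^{|S|}o_{B^S}B^S=\sum_xf_O(B,x)\,M_x^B ,$$

so $f_O$ is the outcome of measuring $O_B$. Each column of $w$ averages to $1$ over the three real rows, so $\mathbb E_B[O_B]=O$. Here and below, $\mathbb E_B$ is the average over $\{X,Y,Z\}^N$. It follows that

$$\mathbb E[f_O]=\operatorname{Tr}[\sigma O],\qquad \mathbb E[f_O^2]=\operatorname{Tr}\big[\sigma\,\mathbb E_B[O_B^2]\big]. \tag{2}$$

**Theorem 1** (Sublinear Fidelity Estimation). *Run P1 independently $k=\lceil8\ln\frac1\delta\rceil$ times, each time on $m=\lceil4(7/4)^N/\varepsilon^2\rceil$ copies. For all states $\rho$ and $\sigma$, the median of the outputs is within $\varepsilon$ of $\operatorname{Tr}[\rho\sigma]$ with probability at least $1-\delta$.*

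*Proof.* This is the usual median-of-means argument. By (2), each run is unbiased. By Theorem 2, proved below, and $\|\rho\|_2\le1$, its variance is at most $(7/4)^N/m\le\varepsilon^2/4$. Chebyshev's inequality shows that a run errs by more than $\varepsilon$ with probability at most $1/4$. The median errs only if at least half of the runs do. By Hoeffding's inequality, this has probability at most $e^{-k/8}\le\delta$. ∎

Corollary 1 follows in the same way, with the variance multiplied by $L^2$, with $\delta/M$ in place of $\delta$, and with a union bound.

### 5.2 Adding a fourth basis

*Proof of Theorem 2.* With the fourth row included, the table satisfies

$$\sum_{b\in\{X,Y,Z,*\}}p(b)\,w(b,P)\,w(b,P')=3\delta_{PP'}+\tfrac14 . \tag{3}$$

By symmetry there are four cases. For $(P,P')=(I,I)$, $(I,X)$, $(X,X)$ and $(X,Y)$, the left side is $1+\frac94$, $1-\frac34$, $3+\frac14$ and $0+\frac14$, respectively.

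The bases containing a $*$ contribute only squares, which are positive semidefinite. Adding them, and then applying (3) on each qubit, gives

$$\mathbb E_B[O_B^2]\;\preceq\sum_{B\in\{X,Y,Z,*\}^N}p(B)\,O_B^2\;=\;\sum_{Q,Q'}o_Qo_{Q'}\,QQ'\prod_{i=1}^N\Big(3\delta_{Q_iQ_i'}+\tfrac14\Big). \tag{4}$$

Multiply out the product, and let $S$ be the set of qubits on which the term $3\delta$ is chosen. This choice has coefficient $3^{|S|}(1/4)^{N-|S|}$ and retains the pairs $Q,Q'$ that agree on $S$.

To sum over those pairs, write $O=\sum_RR\otimes H_R$, where $R$ runs over the Pauli strings on $S$ and $H_R$ is Hermitian on the other qubits. Orthogonality gives $\|O\|_2^2=2^{|S|}\sum_R\|H_R\|_2^2$. By $R^2=I$ and (1),

$$\sum_{Q,Q'\text{ agree on }S}o_Qo_{Q'}\,QQ'=\sum_R(R\otimes H_R)^2=I\otimes\sum_RH_R^2\;\preceq\;2^{-|S|}\,\|O\|_2^2\,I .$$

Summing over $S$ with the binomial theorem,

$$\mathbb E_B[O_B^2]\;\preceq\;\sum_{S\subseteq[N]}\Big(\frac32\Big)^{|S|}\Big(\frac14\Big)^{N-|S|}\|O\|_2^2\,I=\Big(\frac74\Big)^N\|O\|_2^2\,I .$$

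By (2), this proves the theorem. ∎

## 6 The Optimal Shadow Norm Constant

Changing the fictitious row gives the sharp bound announced in [Sen26].

**Theorem 3** (Optimal Constant). *Every Hermitian $O$ satisfies $\|O\|_{\mathrm{shadow}}^2\le(1+1/\sqrt2)^N\|O\|_2^2$. For each $N$, some nonzero $O$ attains equality.*

*Proof.* Let $t=1+\sqrt2$. Replace the row $*$ by $(t,-1,-1,-1)$, with weight $p(*)=1/(2t)$. In the same four cases, the left side of (3) is now $1+\frac t2$, $\frac12$, $3+\frac1{2t}$ and $\frac1{2t}$. It therefore equals

$$D(P)\,\delta_{PP'}+\frac{v(P)v(P')}{2t},\qquad D=(1,3,3,3),\quad v=(t,1,1,1),$$

with entries listed in the order $I,X,Y,Z$. Extend $D$ and $v$ multiplicatively to strings. Let $R$ run over strings on $S$, and $T$ over strings on the other qubits. Expanding as in (4) and applying (1),

$$
\begin{aligned}
\mathbb E_B[O_B^2]&\preceq\sum_S(2t)^{|S|-N}\sum_RD(R)\;I\otimes\Big(\sum_Tv(T)\,o_{R\otimes T}\,T\Big)^2\\
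&\preceq\sum_St^{|S|-N}\sum_{R,T}D(R)\,v(T)^2\,o_{R\otimes T}^2\;I\\
&=\sum_Qo_Q^2\prod_{i=1}^N\Big(D(Q_i)+\frac{v(Q_i)^2}t\Big)\,I .
\end{aligned}
$$

Each factor is $1+t$ or $3+1/t$, and both equal $2+\sqrt2$. Since $\sum_Qo_Q^2=2^{-N}\|O\|_2^2$, the upper bound follows from (2).

For equality, take $O=(I+tZ)^{\otimes N}$ and $\sigma=|0\rangle\langle0|^{\otimes N}$. Both $\mathbb E[f_O^2]$ and $\|O\|_2^2$ factor over the qubits. On one qubit their ratio is

$$\frac{1+2t+3t^2}{2(1+t^2)}=1+\frac1{\sqrt2}. \qquad ∎$$

Consequently, $7/4$ may be replaced by $1+1/\sqrt2$ in Theorem 1 and Corollary 1. The extremal observable is not positive semidefinite, so Theorem 3 does not determine the best rate for targets that are states.
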